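\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\RS}{\mathrm{PPT}'}
\newcommand{\sw}{\mathbb F}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{When the Regularized Rains Bound\\ Equals the Coherent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rains information of a channel is a strong converse rate for quantum communication, and for generalized dephasing channels it equals the coherent information. We determine exactly when this equality holds, before or after regularization, for finite-dimensional channels whose coherent information is maximized by an input of full rank. The answer is a semidefinite feasibility test on the support of a single state. For bipartite states, no rank assumption is needed. If such a channel passes the test, its coherent information is its quantum capacity, even with adaptive two-way classical communication or PPT-preserving assistance, and the fidelity decays exponentially at every higher rate. Under the same rank assumption, the test applied to a tilted state decides the regularized equality at each R\'enyi order $\alpha>1$. Channels that pass at all orders have a single-letter strong converse exponent, which assistance does not change. We obtain the two-way capacity of an explicit non-degradable channel, of most channels with input dimension $d$, $d$ Kraus operators and output dimension much larger than $d^2$, and of the complements of transpose-depolarizing channels up to a sharp threshold beyond which the Rains bound exceeds the unassisted capacity.
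\end{abstract}

\section{Introduction}

The quantum capacity $Q(\cN)$ of a channel $\cN_{A\to B}$ is the highest rate at which it can transmit qubits reliably. It is at least the coherent information \cite{D05}
\begin{equation}
I_{\rm c}(\cN):=\max_{\phi_{RA}}I(R\rangle B)_{\cN(\phi)},\qquad I(R\rangle B):=H(B)-H(RB).
\end{equation}
One may do better by entangling the inputs of different channel uses, or by exchanging classical messages between them. The second option defines the two-way assisted capacity $Q_\leftrightarrow(\cN)$, which is known for very few channels.

Tomamichel, Wilde and Winter \cite{TWW} introduced the Rains information
\begin{equation}
R(\cN):=\max_{\phi_{RA}}\ \min_{\tau\in\RS(R:B)}D(\cN(\phi)\|\tau),
\end{equation}
where $\RS$ consists of the positive operators whose partial transpose has trace norm at most one \cite{R01,ADVW}. They proved that $R^\infty(\cN):=\inf_\ell R(\cN^{\otimes\ell})/\ell$ is a strong converse rate for codes with classical pre- and post-processing. In particular,
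\begin{equation}\label{eq:chain}
I_{\rm c}(\cN)\le Q(\cN)\le R^\infty(\cN)\le R(\cN).
\end{equation}
They showed that this chain collapses for generalized dephasing channels, and asked for which other channels it does. Following Sharma and Warsi \cite{SW}, they also asked for classes of channels whose R\'enyi coherent information is weakly subadditive.

The strong converse at $Q(\cN)$ for unassisted codes has since been proved for all finite-dimensional channels \cite{CT,BT}. Those proofs do not evaluate the capacity or cover two-way communication. The questions above bear on both matters. We address them with one test.

\subsection{Overview of Results and Outline}

Let $\Pi$ project onto the support of a state $\rho_{AB}$, and let $\Gamma$ denote transposition of $A$. A \emph{certificate} for $\rho_{AB}$ is a pair of Hermitian operators $T_{AB},Y_{AB}$ such that
\begin{equation}\label{eq:cert}
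T\ge\Pi,\qquad -Y\le T^\Gamma\le Y,\qquad \tr_AY\le I_B .
\end{equation}
We call $\rho_{AB}$ \emph{certified} if a certificate exists.

Our first result is that the regularized Rains relative entropy of a state equals its coherent information if and only if the state is certified (Theorem~\ref{thm:state} in Section~\ref{sec:states}). The equality therefore depends only on the support, although both of its sides depend on the eigenvalues. At each R\'enyi order $\alpha>1$, the same test applies to a tilted version of the state.

Our main result carries this over to channels (Theorem~\ref{thm:main} in Section~\ref{sec:main}). If an input of full rank maximizes the coherent information, then $R^\infty(\cN)=I_{\rm c}(\cN)$ if and only if the resulting output state is certified. In that case $I_{\rm c}(\cN)$ is a strong converse rate for all adaptive PPT-assisted codes. The reason is that a certificate at this one input bounds the entanglement that the channel can add to any state (Section~\ref{sec:gain}). The R\'enyi version gives additivity and exact strong converse exponents. The rank assumption cannot be dropped.

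Section~\ref{sec:env} restates the test in terms of the environment. Section~\ref{sec:apps} then applies it to three kinds of channel.
\begin{enumerate}
\item For the complement of $X\mapsto(\tr X\cdot I-aX^\top)/(d-a)$, with $d\ge3$ and $|a|\le1$, we have $R^\infty=Q$ exactly when $a\le1/2$. In that range we find the two-way capacity and the strong converse exponent at every rate. These are Hadamard channels only for $a\le1/d$.
\item An explicit non-degradable channel satisfies $Q_\leftrightarrow=Q=I_{\rm c}$. Its complement has positive quantum capacity, and its unassisted private capacity exceeds $Q_\leftrightarrow$.
\item A random channel with input and environment of dimension $d$ and output of dimension $D\gg d^2$ satisfies $Q_\leftrightarrow=Q=I_{\rm c}$ with high probability. For $D\ll d^3$ it is typically not a Hadamard channel.
\end{enumerate}

\subsection{Related Work}

The inequality between the Rains relative entropy and the coherent information goes back to \cite{PVP}, and equality for maximally correlated states to \cite{R01}. Regularization can lower the Rains bound \cite{WD}. The regularized value for a state can be approximated \cite{FFF}, but approximation does not decide an equality. Beigi, Rubboli and Tomamichel \cite{BRT} gave a single-copy criterion for a different equality, that between a regularized relative entropy and its unregularized version. Lami \cite{Lami} and Barber and Pirandola \cite{BP} studied whether PPT operations attain the Rains bound for Werner and Bell-diagonal states.

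Two-way capacities are known for erasure channels \cite{BDS} and for dephasing, pure-loss and quantum-limited amplifier channels \cite{PLOB}, recently also with energy constraints \cite{Pir,FMGL}. From the last two works we take the strategy of bounding the growth of a regularized entanglement measure by pinching many copies into polynomially many sectors. Singh and Wilde \cite{SiW} showed that $Q_\leftrightarrow$ is the largest distillable entanglement of an output state. We do not use that theorem, which concerns vanishing error. The max-Rains information \cite{WFD} is a strong converse rate for adaptive codes \cite{BW}. Condition \eqref{eq:cert} uses the semidefinite program of \cite{WFD}, applied to the support projector, read as a map from receiver to sender.

Non-degradable channels with single-letter \emph{unassisted} capacity are known; see, e.g., \cite{SmW,low}. Cheng and Tomamichel \cite{CT} gave a regularized formula for the unassisted strong converse exponent. Our tilted states are theirs, and rest on a fixed-point equation of Hayashi and Tomamichel \cite{HT}.

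\section{Preliminaries}

\subsection{States and Channels}

All systems are finite dimensional and logarithms are binary. Inverses are taken on supports, and identity factors are often omitted. We write $\pi$ for a maximally mixed state, $\Omega$ for $\sum_{ij}\ket{ii}\langle jj|$, and $\Phi$ for its normalization. Unless indicated otherwise, $\Gamma$ transposes all systems of the first party. The maps $X\mapsto\tr X\cdot I\pm X^\top$ are completely positive, so
\begin{equation}\label{eq:red}
\pm X^\Gamma\le I_A\otimes X_B\qquad\text{for all }X_{AB}\ge0 .
\end{equation}
If $P_\lambda$ are the $v$ eigenprojectors of an operator on $B$, the pinching $\cP(X)=\sum_\lambda P_\lambda XP_\lambda$ satisfies $X\le v\cP(X)$ for $X_{AB}\ge0$. For the $m$-th tensor power of a fixed operator, $v$ is at most polynomial in $m$.

A channel is given by an isometry $V:A\to BE$, with $\cN(X)=\tr_EVXV^\dagger$ and complement $\cN^c(X)=\tr_BVXV^\dagger$. We restrict $B$ and $E$ so that $\cN(I)$ and $\cN^c(I)$ are invertible. An input state $\rho_A$ has the purification $\phi_{RA}=\rho_R^{1/2}\Omega\rho_R^{1/2}$, where $\rho_R=\rho_A^\top$. We put $\ket\psi=V\ket\phi$ and call $\psi_{RB}$ the \emph{output state} of $\rho_A$. A channel is \emph{Hadamard} if its complement is entanglement breaking.

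\subsection{Codes, Rates and Capacity}

A bipartite channel $\Lambda$ is PPT-preserving if $\Gamma\circ\Lambda\circ\Gamma$ is completely positive. This class contains all local operations with classical communication (LOCC). It is closed under tensor products and maps $\RS$ into $\RS$.

A \emph{PPT-assisted code} starts from a PPT state and uses $\cN$ a total of $n$ times. Before and after each use, an arbitrary PPT-preserving channel acts on everything that Alice and Bob hold. The code ends with a state $\omega$ on two systems of dimension $M$. Its rate is $\frac1n\log M$ and its fidelity is $F=\tr\Phi\omega$. Restricting to LOCC and separable initial states defines $Q_\leftrightarrow$. Let $Q^\dagger_{\rm PPT}$ be the infimum of the rates above which $F\to0$ for every sequence of PPT-assisted codes. Then
\begin{equation}\label{eq:caps}
I_{\rm c}(\cN)\le Q(\cN)\le Q_\leftrightarrow(\cN)\le Q^\dagger_{\rm PPT}(\cN).
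\end{equation}

\subsection{R\'enyi Quantities and Tilted States}

For $\alpha\in(1,\infty)$ put
\begin{equation}
s=\frac{\alpha-1}\alpha,\qquad\beta=\frac1{1+s},\qquad\|X\|_\tau=\big\|\tau^{-s/2}X\tau^{-s/2}\big\|_\alpha ,
\end{equation}
where $X,\tau\ge0$, and $\|X\|_\tau=\infty$ unless $\supp X\subseteq\supp\tau$. The sandwiched R\'enyi divergence \cite{MDSFT,WWY} is $\widetilde D_\alpha(\rho\|\tau)=\frac1s\log\|\rho\|_\tau$, and $\widetilde D_1=D$. The quantity $\|X\|_\tau$ is subadditive and increasing in $X$, and decreasing in $\tau$. It obeys data processing \cite{FL}, also for trace non-increasing completely positive maps, since these become channels when a failure flag is added. By rescaling, for completely positive $\cE$,
\begin{equation}\label{eq:dom}
\cE^\dagger(I)\le wI,\quad\cE(\tau)\le c\,\tau'\qquad\Longrightarrow\qquad\|\cE(X)\|_{\tau'}\le c^sw^{1/\alpha}\|X\|_\tau .
\end{equation}

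For $\alpha\ge1$ and a state $\rho_{AB}$, define
\begin{equation}
I_\alpha(\rho)=\min_{\sigma_B}\widetilde D_\alpha(\rho\|I\otimes\sigma),\qquad R_\alpha(\rho)=\min_{\tau\in\RS}\widetilde D_\alpha(\rho\|\tau),\qquad R_\alpha^\infty(\rho)=\lim_{m\to\infty}\tfrac1mR_\alpha(\rho^{\otimes m}),
\end{equation}
where $\sigma_B$ ranges over states. The limit is an infimum, by subadditivity. The quantity $R^\infty_\alpha$ vanishes on PPT states and does not increase under PPT-preserving channels. For a channel, $I_\alpha(\cN)$ and $R_\alpha(\cN)$ are the maxima over output states, and $R_\alpha^\infty(\cN)=\inf_\ell R_\alpha(\cN^{\otimes\ell})/\ell$. At $\alpha=1$ these are the quantities in \eqref{eq:chain}.

Let $\alpha>1$. For a state $\sigma_B$ with the same support as $\rho_B$, put
\begin{equation}\label{eq:tilt}
\tilde\rho=\sigma^{-s/2}\rho\,\sigma^{-s/2},\qquad Z=\|\tilde\rho\|_\alpha,\qquad\zeta_{AB}=(\tilde\rho/Z)^\alpha .
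\end{equation}
By \cite[Lemma 5]{HT}, the minimizer in $I_\alpha(\rho)$ is unique, has this support, and satisfies $\zeta_B=\sigma$. For this minimizer, $Z=2^{sI_\alpha(\rho)}$ and we call $\zeta_{AB}$ the \emph{$\alpha$-tilt} of $\rho$. The $1$-tilt is $\rho$ itself.

Let $\psi_{ABE}$ purify $\rho$, and define the state $\theta_E$ by requiring that $\sigma^{-s/2}\ket\psi$ have $E$-marginal $Z\theta^{1/\alpha}$. The Schmidt decomposition shows that
\begin{equation}\label{eq:tiltvec}
\ket\zeta=Z^{-1/2}\big(\sigma^{-s/2}\otimes\theta^{s/2}\big)\ket\psi
\end{equation}
purifies $\zeta_{AB}$ and has $\zeta_E=\theta$. For any pure state $\psi'_{ABE}$ and any state $\sigma'_B$ whose support contains that of $\psi'_B$, two applications of H\"older's inequality give
\[
\|\psi'_{AB}\|_{I\otimes\sigma'}\ge\tr\big[(\sigma'^{-s}\otimes\theta^s)\psi'\big]\ge\big\|\tr_{AE}[\theta^s\psi']\big\|_\beta .
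\]
Hence
\begin{equation}\label{eq:holder}
2^{sI_\alpha(\psi'_{AB})}\ge\big\|\tr_{AE}[\theta^s\psi']\big\|_\beta .
\end{equation}
If $\zeta_B=\sigma$ and $\psi'=\psi$, the operator on the right is $Z\sigma^{1+s}$, whose $\beta$-quasinorm is $Z$. Thus, conversely, every $\sigma$ with $\zeta_B=\sigma$ is the minimizer.

\section{A Single-Copy Test for States}\label{sec:states}

\subsection{Certificates}

\begin{lemma}\label{lem:cert}
\emph{(i)} If $-Y\le T^\Gamma\le Y$, then $T\le I\otimes Y_B$, $\|T^\Gamma\|_1\le\tr Y$, and $-Y^{\otimes m}\le(T^{\otimes m})^\Gamma\le Y^{\otimes m}$.

\emph{(ii)} If $(T,Y)$ is a certificate for $\rho_{AB}$, then $T\rho=\rho$ and $\tr_B[Y\rho_B]=\rho_A^\top$.
\end{lemma}

\begin{IEEEproof}
Put $Y_\pm=(Y\pm T^\Gamma)/2\ge0$, so that $Y=Y_++Y_-$ and $T^\Gamma=Y_+-Y_-$. The three claims of (i) follow from \eqref{eq:red}, the triangle inequality, and expansion of the tensor powers.

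For a certificate, (i) gives $\Pi\le T\le I$, so $T\rho=\rho$. Next,
\[
\tr\big[Y_+(\rho_B-\rho^\Gamma)\big]+\tr\big[Y_-(\rho_B+\rho^\Gamma)\big]=\tr Y_B\rho_B-\tr T\rho\le0 .
\]
All four factors on the left are positive by \eqref{eq:red}, so both products vanish. Adding them gives $Y\rho_B=T^\Gamma\rho^\Gamma$. Finally, $\tr_B[T^\Gamma\rho^\Gamma]=(\tr_B[\rho T])^\top=\rho_A^\top$.
\end{IEEEproof}

Given a certificate and a state $\sigma_B$ with spectral decomposition $\sigma^{\otimes m}=\sum_\lambda\lambda P_\lambda$, define
\begin{equation}\label{eq:taum}
\tau_m=\sum_\lambda\lambda P_\lambda T^{\otimes m}P_\lambda,\qquad Y_m=\sum_\lambda\lambda P_\lambda Y^{\otimes m}P_\lambda .
\end{equation}
Then $-Y_m\le\tau_m^\Gamma\le Y_m$ and $\tr Y_m=(\tr Y_B\sigma)^m\le1$. Therefore $\tau_m\in\RS$.

\subsection{Witnesses}

A \emph{witness} is a pair of positive operators $(W_{AB},\nu_B)$ with $\pm W^\Gamma\le I\otimes\nu$. Witnesses form a convex cone. It contains $(I,I)$ and, by \eqref{eq:red}, every pair $(X_{AB},X_B)$ with $X\ge0$.

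\begin{lemma}\label{lem:dual}
If a state with support projector $\Pi$ is not certified, there is a witness with $W>0$ and $\tr\Pi W>\tr\nu$.
\end{lemma}

\begin{IEEEproof}
Minimize $k$ subject to $T\ge\Pi$, $Y\mp T^\Gamma\ge0$ and $Y_B\le kI$. This program is strictly feasible and has compact sublevel sets. Its minimum is thus attained, exceeds one, and equals the dual value. With positive multipliers $W$, $U_\pm$ and $\nu$, the dual maximizes $\tr\Pi W$ subject to
\[
W^\Gamma=U_+-U_-,\qquad U_++U_-=I\otimes\nu,\qquad\tr\nu=1 .
\]
So there is a witness with $\tr\Pi W>\tr\nu$. Add a small multiple of $(I,I)$ to it.
\end{IEEEproof}

The next lemma inserts pinched tensor powers into the variational lower bound on the Rains relative entropy used in \cite{FFF,Lami}.

\begin{lemma}\label{lem:wit}
For every state $\rho_{AB}$ and every witness with $\nu>0$,
\begin{align}
R_\alpha^\infty(\rho)&\ge\tfrac1s\log\tr\big[\rho\,\nu^{-s/2}W^s\nu^{-s/2}\big]&&\text{if }\alpha>1,\label{eq:wit}\\
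R_1^\infty(\rho)&\ge\tr\rho\log W-\tr\rho_B\log\nu&&\text{if }W>0.\label{eq:wit1}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\cP$ be the pinching of $\nu^{\otimes m}$, with $v$ blocks, and put $G=(\nu^{\otimes m})^{-1}\cP(W^{\otimes m})$. The two factors commute. Lemma~\ref{lem:cert}(i) gives $\pm G^\Gamma\le I$, so $\tr G\tau\le1$ for all $\tau\in\RS$. By the H\"older and Araki--Lieb--Thirring inequalities,
\[
\tr\rho^{\otimes m}G^s\le\|\rho^{\otimes m}\|_\tau\,\big\|\tau^{s/2}G^s\tau^{s/2}\big\|_{1/s}\le\|\rho^{\otimes m}\|_\tau(\tr G\tau)^s\le\|\rho^{\otimes m}\|_\tau .
\]
Operator monotonicity gives $G^s\ge v^{-s}(\nu^{-s/2}W^s\nu^{-s/2})^{\otimes m}$, and \eqref{eq:wit} follows as $m\to\infty$. For \eqref{eq:wit1}, use instead the standard inequality $D(\rho^{\otimes m}\|\tau)\ge\tr\rho^{\otimes m}\log G-\log\tr G\tau$, together with $\log G\ge\log W^{\otimes m}-\log\nu^{\otimes m}-\log v$.
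\end{IEEEproof}

\subsection{The Criterion}

\begin{theorem}\label{thm:state}
For every state $\rho_{AB}$ and every $\alpha\in[1,\infty)$, we have $R_\alpha^\infty(\rho)\ge I_\alpha(\rho)$. Equality holds if and only if the $\alpha$-tilt of $\rho$ is certified.
\end{theorem}

\begin{IEEEproof}
Restricting $B$ to $\supp\rho_B$ changes neither quantity, and certificates can be compressed to this subspace or extended from it by zero. So assume $\rho_B>0$. Let $\zeta$ be the $\alpha$-tilt, $\Pi$ its support projector, and $\sigma=\zeta_B$.

\emph{Upper bound.} Suppose that $\zeta$ is certified, and take $\tau_m$ from \eqref{eq:taum}. If $\alpha=1$, then $\tau_m$ is the commuting product of $\sigma^{\otimes m}$ and $\cP(T^{\otimes m})\ge\Pi^{\otimes m}/v$. Hence
\[
D(\rho^{\otimes m}\|\tau_m)=mH(B)+D\big(\rho^{\otimes m}\|\cP(T^{\otimes m})\big)\le mI_1(\rho)+\log v .
\]
If $\alpha>1$, pinching gives $\rho^{\otimes m}\le v\sum_\lambda\lambda^sP_\lambda\tilde\rho^{\otimes m}P_\lambda$. Since $P_\lambda\Pi^{\otimes m}P_\lambda\le\tau_m/\lambda$, inequality \eqref{eq:dom} yields
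\[
\|\rho^{\otimes m}\|_{\tau_m}\le v\sum_\lambda\lambda^s\lambda^{-s}\|\tilde\rho^{\otimes m}\|_{\Pi^{\otimes m}}=v^2Z^m .
\]
In both cases $R^\infty_\alpha(\rho)\le I_\alpha(\rho)$.

\emph{Lower bound.} Let $(W,\nu)$ be any witness with $W>0$. Then $(W_t,\nu_t)=(\zeta+tW,\sigma+t\nu)$ is a witness for $t\ge0$. We claim that, as $t\downarrow0$,
\begin{equation}\label{eq:first}
R_\alpha^\infty(\rho)\ge I_\alpha(\rho)+t\,(\tr\Pi W-\tr\nu)\log e+o(t).
\end{equation}
This gives $R_\alpha^\infty\ge I_\alpha$. By Lemma~\ref{lem:dual}, it also gives strict inequality when $\zeta$ is not certified.

For $\alpha=1$, write
\[
\frac{\tr\rho\ln W_t-\tr\rho\ln\rho}t=\int_0^\infty\frac1t\tr\Big[\rho\big((\rho+u)^{-1}-(W_t+u)^{-1}\big)\Big]du .
\]
The integrand is nonnegative and converges to $\tr[\rho(\rho+u)^{-2}W]$, whose integral is $\tr\Pi W$. Also $\tr\rho_B\ln\nu_t=\tr\rho_B\ln\rho_B+t\tr\nu+O(t^2)$. Fatou's lemma and \eqref{eq:wit1} now give \eqref{eq:first}.

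For $\alpha>1$, the function $t\mapsto W_t^s$ need not be differentiable at zero. We replace $W_t$ by
\[
\widehat W_t=W_t\Pi(\Pi W_t\Pi)^{-1}\Pi W_t\le W_t .
\]
Near $t=0$ this family is analytic and has constant rank. Its nonzero spectrum stays away from zero, so $\widehat W_t^s$ is analytic too. Moreover $\widehat W_0=\zeta$ and $\Pi\widehat W_t\Pi=\Pi W_t\Pi$. By \eqref{eq:wit} and operator monotonicity,
\[
2^{sR_\alpha^\infty(\rho)}\ge f(t):=\tr\big[\rho\,\nu_t^{-s/2}\widehat W_t^s\nu_t^{-s/2}\big].
\]
Since $\tilde\rho=Z\zeta^{1-s}$, we have $f(0)=Z$. Differentiating $\widehat W_t^s$ contributes $s\tr[\tilde\rho\,\zeta^{s-1}W]=sZ\tr\Pi W$ to $f'(0)$. With $L=\frac d{dt}\nu_t^{-s/2}|_{t=0}$, the other two factors contribute
\[
2\operatorname{Re}\tr\big[\zeta^s\tilde\rho\,\sigma^{s/2}L\big]=2Z\tr\big[\sigma^{1+s/2}L\big]=-sZ\tr\nu ,
\]
where we used $\zeta_B=\sigma$. Thus $f'(0)=sZ(\tr\Pi W-\tr\nu)$, which proves \eqref{eq:first}.
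\end{IEEEproof}

\section{The Entanglement Added by One Channel Use}\label{sec:gain}

A certificate concerns one input, whereas an adaptive code may use any input, entangled with memories $\tilde A$ and $\tilde B$ held by Alice and Bob. Lemma~\ref{lem:cert}(ii) bridges this gap, by showing that $\tau_m$ is the output of a map that preserves $\RS$.

\begin{proposition}\label{prop:gain}
Let $U:A\to BE$ be an isometry and $\rho_A>0$ a state whose output state under $U$ is certified. Suppose that the marginals $\sigma_B$ and $\theta_E$ of $U\rho_AU^\dagger$ are invertible. Let $\alpha>1$, and let $\cN$ have the isometry $V$, where either
\begin{align}
&V=U,&&C=\tfrac1{\alpha-1}\log\big\|V^\dagger(\sigma^{1-\alpha}\otimes\theta^{\alpha-1})V\big\|_\infty,\qquad\text{or}\label{eq:caseA}\\
&V=Z^{1/2}(\sigma^{s/2}\otimes\theta^{-s/2})U,&&C=\tfrac1s\log Z,\quad\text{for some }Z>0.\label{eq:caseB}
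\end{align}
Then $R_\alpha^\infty(\cN)\le C$, and every state $\xi_{\tilde AA\tilde B}$ satisfies
\begin{equation}\label{eq:amort}
R_\alpha^\infty(\tilde A:B\tilde B)_{\cN(\xi)}\le R_\alpha^\infty(\tilde AA:\tilde B)_\xi+C .
\end{equation}
Every PPT-assisted code with $n$ uses of $\cN$ satisfies
\begin{equation}\label{eq:fid}
F\le2^{-s(\log M-nC)} .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\ket\chi=U\ket\phi$, let $(T,Y)$ certify $\chi_{RB}$, and form $\tau_m$ and $Y_m$ as in \eqref{eq:taum}. Since $\phi$ has full Schmidt rank, a linear map on $A^m$ is determined by its action on $\phi^{\otimes m}$, and is completely positive exactly when the result is positive. Define $\cM:A^m\to B^m$ by $\cM(\phi^{\otimes m})=\tau_m$.

We first show that $\cM$ maps $\RS(\tilde AA^m:\tilde B)$ into $\RS(\tilde A:B^m\tilde B)$. Let $\gamma=(\rho_R^\top)^{\otimes m}$. The Choi operator of $\cM\circ\top$ is $\gamma^{-1/2}\tau_m^\Gamma\gamma^{-1/2}$. It lies between $\pm\gamma^{-1/2}Y_m\gamma^{-1/2}$, and $\tr_{B^m}Y_m=\gamma$ by Lemma~\ref{lem:cert}(ii). Hence $\cM\circ\top$ is a difference of two completely positive maps whose sum preserves the trace. Such a difference contracts the trace norm of Hermitian operators, also in the presence of other systems. Therefore
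\[
\|\cM(\tau)^\Gamma\|_1=\|(\cM\circ\top)(\tau^\Gamma)\|_1\le\|\tau^\Gamma\|_1 .
\]

Next write $\theta^{\otimes m}=\sum_\mu\mu P'_\mu$, with $v'$ distinct eigenvalues, and put
\[
\cE_{\lambda\mu}(X)=\tr_{E^m}\big[(P_\lambda\otimes P'_\mu)U^{\otimes m}XU^{\dagger\otimes m}(P_\lambda\otimes P'_\mu)\big].
\]
By the Schmidt decomposition, $\tr_{E^m}[P'_\mu\chi^{\otimes m}]\le\mu\Pi^{\otimes m}\le\mu T^{\otimes m}$. Thus $\cE_{\lambda\mu}(\phi^{\otimes m})\le(\mu/\lambda)\tau_m$, and so $(\mu/\lambda)\cM-\cE_{\lambda\mu}$ is completely positive. For any state $\xi$ and any $\tau\ge0$ on $\tilde AA^m\tilde B$, inequality \eqref{eq:dom} gives
\begin{equation}\label{eq:sector}
\|\cE_{\lambda\mu}(\xi)\|_{\cM(\tau)}\le(\mu/\lambda)^sw_{\lambda\mu}^{1/\alpha}\|\xi\|_\tau,\qquad w_{\lambda\mu}=\big\|U^{\dagger\otimes m}(P_\lambda\otimes P'_\mu)U^{\otimes m}\big\|_\infty .
\end{equation}

In case \eqref{eq:caseA}, pinching gives $\cN^{\otimes m}(\xi)\le v\sum_{\lambda\mu}\cE_{\lambda\mu}(\xi)$. Also $(\mu/\lambda)^{\alpha-1}P_\lambda\otimes P'_\mu\le(\sigma^{1-\alpha}\otimes\theta^{\alpha-1})^{\otimes m}$, so the coefficient in \eqref{eq:sector} is at most $2^{smC}$. In case \eqref{eq:caseB}, pinching gives $\cN^{\otimes m}(\xi)\le vZ^m\sum_{\lambda\mu}(\lambda/\mu)^s\cE_{\lambda\mu}(\xi)$, and $w_{\lambda\mu}\le1$. In both cases
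\[
\|\cN^{\otimes m}(\xi)\|_{\cM(\tau)}\le v^2v'\,2^{smC}\|\xi\|_\tau .
\]
Minimizing over $\tau\in\RS$ yields
\[
R_\alpha(\cN^{\otimes m}(\xi))\le R_\alpha(\xi)+mC+\tfrac1s\log(v^2v').
\]
Taking $\tilde B$ trivial gives $R_\alpha^\infty(\cN)\le C$. Taking tensor powers of a fixed state gives \eqref{eq:amort}.

By \eqref{eq:amort} and monotonicity, the final state $\omega$ of a code has $R^\infty_\alpha(\omega)\le nC$. The witness $(\Phi,I/M)$ in \eqref{eq:wit} gives $R_\alpha^\infty(\omega)\ge\log M+\frac1s\log F$. This proves \eqref{eq:fid}.
\end{IEEEproof}

\section{When the Rains Information Equals the Coherent Information}\label{sec:main}

Let $\rho_A>0$ be an input. For $\alpha>1$, let $\sigma$, $\theta$ and $Z$ belong to the $\alpha$-tilt of its output state, as in \eqref{eq:tiltvec}. For $\alpha=1$, let $\sigma=\psi_B$ and $\theta=\psi_E$. We call $\rho_A$ \emph{$\alpha$-stationary} if the operator
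\begin{equation}\label{eq:stat}
V^\dagger(\sigma^{-s}\otimes\theta^s)V\quad(\alpha>1),\qquad\text{respectively}\qquad V^\dagger(\log\theta-\log\sigma)V\quad(\alpha=1),
\end{equation}
is a multiple of $I_A$. Taking the expectation in $\rho_A$ shows that the multiple is $Z$, respectively $I_1(\psi_{RB})$.

\begin{theorem}\label{thm:main}
Let $\cN$ be a finite-dimensional channel and $\alpha\in[1,\infty)$.
\begin{enumerate}
\item[(a)] If $R_\alpha^\infty(\cN)=I_\alpha(\cN)$, then every output state attaining $I_\alpha(\cN)$ has a certified $\alpha$-tilt.
\item[(b)] Suppose that an input of full rank attains $I_\alpha(\cN)$, or is merely $\alpha$-stationary, and that its output state $\psi_{RB}$ has a certified $\alpha$-tilt. Then
\begin{equation}\label{eq:main}
R_\alpha^\infty(\cN)=I_\alpha(\psi_{RB})=\tfrac1nI_\alpha(\cN^{\otimes n})\qquad\text{for all }n\ge1 .
\end{equation}
If $\alpha>1$, every PPT-assisted code satisfies $F\le2^{-s(\log M-nI_\alpha(\cN))}$. If $\alpha=1$, then
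\begin{equation}\label{eq:collapse}
I_{\rm c}(\cN)=Q(\cN)=Q_\leftrightarrow(\cN)=Q^\dagger_{\rm PPT}(\cN)=R^\infty(\cN),
\end{equation}
and the fidelity of PPT-assisted codes decays exponentially at every higher rate.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Tensor-power inputs show that every output state satisfies
\begin{equation}\label{eq:easy}
R_\alpha^\infty(\cN)\ge R_\alpha^\infty(\psi_{RB})\ge I_\alpha(\psi_{RB}).
\end{equation}
Part (a) now follows from Theorem~\ref{thm:state}.

For (b), we first check that a maximizer $\rho_A>0$ is stationary. For $\alpha=1$, the operator in \eqref{eq:stat} is the gradient of the coherent information. For $\alpha>1$, keep $\theta$ fixed and put $K(\rho')=\tr_E[\theta^sV\rho'V^\dagger]$. By \eqref{eq:holder}, $\|K(\rho')\|_\beta\le2^{sI_\alpha(\cN)}=Z$ for all inputs $\rho'$. Equality holds at $\rho_A$, where $K(\rho_A)=Z\sigma^{1+s}$. The gradient of $\|K(\cdot)\|_\beta$ there is $V^\dagger(\sigma^{-s}\otimes\theta^s)V$. In both cases the gradient is a multiple of $I_A$, since the maximum is interior.

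Let $\alpha>1$. Stationarity says that $U=Z^{-1/2}(\sigma^{-s/2}\otimes\theta^{s/2})V$ is an isometry. By \eqref{eq:tiltvec}, $U\ket\phi=\ket\zeta$, which is certified and has marginals $\sigma$ and $\theta$. So Proposition~\ref{prop:gain} applies in case \eqref{eq:caseB}, with $C=I_\alpha(\psi_{RB})$. It gives the fidelity bound and $R_\alpha^\infty(\cN)\le C$. Applying \eqref{eq:amort} $n$ times and using $I_\alpha\le R_\alpha^\infty$ gives $I_\alpha(\cN^{\otimes n})\le nC$. The reverse inequalities follow from \eqref{eq:easy} and the additivity of $I_\alpha$ on product states.

Let $\alpha=1$. Proposition~\ref{prop:gain} applies in case \eqref{eq:caseA} at every order $\alpha'>1$. Expanding its constant to first order gives
\begin{equation}\label{eq:limit}
\lim_{\alpha'\downarrow1}C=\lambda_{\max}\big(V^\dagger(\log\theta-\log\sigma)V\big),
\end{equation}
which is $I_1(\psi_{RB})$ by stationarity. Since $D\le\widetilde D_{\alpha'}$, we obtain \eqref{eq:main} as before. Every rate above $I_1(\psi_{RB})$ exceeds $C$ for some $\alpha'>1$, so \eqref{eq:fid} gives exponential decay. Together with \eqref{eq:caps}, this proves \eqref{eq:collapse}.
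\end{IEEEproof}

The rank assumption in (b) is needed. For an erasure channel with erasure probability $p\in(1/2,1)$, only pure inputs maximize the coherent information, and their output states are certified. Yet $I_{\rm c}=0$ and $R^\infty=(1-p)\log|A|$ \cite{TWW}. The assumption can be avoided if all inputs pass the test.

\begin{corollary}\label{cor:all}
If every input of full rank has a certified output state, then \eqref{eq:collapse} holds, with exponential decay above capacity.
\end{corollary}

\begin{IEEEproof}
For $\varepsilon>0$, the maximum of $I_1(\psi_{RB})+\varepsilon\ln\det\rho_A$ is attained at some $\rho_A>0$. There,
\[
V^\dagger(\log\theta-\log\sigma)V+\varepsilon\rho_A^{-1}=\big(I_1(\psi_{RB})+\varepsilon|A|\big)I_A .
\]
So the limit \eqref{eq:limit} is at most $I_{\rm c}(\cN)+\varepsilon|A|$. Apply Proposition~\ref{prop:gain} with $\varepsilon$ arbitrarily small.
\end{IEEEproof}

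\begin{corollary}\label{cor:exp}
Suppose that the hypothesis of Theorem~\ref{thm:main}(b) holds for every $\alpha>1$. Let $F^*(n,r)$ be the best fidelity at rate at least $r\ge0$ among unassisted, two-way assisted, or PPT-assisted entanglement generation codes. In all three cases,
\begin{equation}\label{eq:exp}
\lim_{n\to\infty}-\frac1n\log F^*(n,r)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(r-I_\alpha(\cN)\big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:main} bounds the exponent from below for PPT-assisted codes. For unassisted codes over any channel, \cite[Theorem 5]{CT} proves \eqref{eq:exp} with $\lim_nI_\alpha(\cN^{\otimes n})/n$ in place of $I_\alpha(\cN)$. These agree by \eqref{eq:main}.
\end{IEEEproof}

The unregularized equality is decided by the same test on a larger subspace. The proof is in Appendix~\ref{app:single}.

\begin{proposition}\label{prop:single}
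Let $\cP$ be the pinching of $\rho_B$. Then $R_1(\rho_{AB})=I_1(\rho_{AB})$ if and only if $\cP(\rho_{AB})$ is certified. If an input of full rank attains $I_{\rm c}(\cN)$, then $R(\cN)=I_{\rm c}(\cN)$ if and only if its output state satisfies this condition.
\end{proposition}

\section{The Test as Seen from the Environment}\label{sec:env}

Let $A'$ be a copy of $A$, and let $\sw$ swap them. We call an operator $K_{AA'E}$ \emph{reflection positive} if $(\sw K)^{\Gamma_{A'}}\ge0$. For Hermitian operators $f_i$, we have $(\sw(f_j\otimes f_i))^{\Gamma_{A'}}=(f_i\otimes I)\Omega(f_j\otimes I)$. Hence
\begin{equation}\label{eq:gram}
K=\sum_{ij}(f_j)_A\otimes(f_i)_{A'}\otimes(G_{ij})_E
\end{equation}
is reflection positive if the block matrix $[G_{ij}]$ is positive. The converse holds when the $f_i$ form a basis. Two consequences will be useful. First, $L_{A'E}L_{AE}^\dagger$ is reflection positive for every $L$. Second, $\cL\otimes\cL$ preserves reflection positivity for every Hermiticity-preserving linear map $\cL$ on $A$.

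\begin{theorem}\label{thm:env}
Let $\psi_{ABE}$ be pure. Then $\psi_{AB}$ is certified if and only if there is a reflection positive state $\omega_{AA'E}$ with $\sw\omega\sw=\omega$ and $\tr_{A'}\omega=\psi_{AE}$.
\end{theorem}

\begin{IEEEproof}
Assume $\psi_B>0$. Define a linear map $X_{AB}\mapsto\widehat X_{AA'E}$ by $x\otimes y\mapsto(x^\top)_{A'}\otimes\tr_B[y\psi]$. This applies to $\psi$ the map $B\to A'$ whose Choi operator is the full transpose of $X$. Since $\psi$ has full Schmidt rank on $B$, it is an order isomorphism onto the operators on $A'\otimes\supp\psi_{AE}$. Checking on product operators gives
\[
\widehat{X^\Gamma}=\widehat X^{\Gamma_{A'}},\qquad\tr\big[\sw\widehat{X^\Gamma}\big]=\tr X\psi_{AB},\qquad\tr_{A'}\widehat X=\tr_B[X_B\psi].
\]

Given a certificate, put $\omega_\pm=\widehat{Y_\pm}\ge0$ and $\omega=\omega_++\omega_-$. Then $\tr_{A'}\omega\le\psi_{AE}$ and $\tr\sw(\omega_+-\omega_-)=\tr T\psi_{AB}=1$. This forces $\tr\omega=1$ and $\sw\omega_\pm=\pm\omega_\pm$. So $\omega$ is a swap-invariant extension, and $(\sw\omega)^{\Gamma_{A'}}=\widehat T\ge0$.

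Conversely, given $\omega$, we have $-\omega\le\sw\omega\le\omega$. Define $Y$ and $T$ by $\widehat Y=\omega$ and $\widehat{T^\Gamma}=\sw\omega$. Then $\pm T^\Gamma\le Y$, $Y_B=I$, $T\ge0$ and $\tr T\psi_{AB}=1$. Lemma~\ref{lem:cert}(i) gives $T\le I$. Hence $T\Pi=\Pi$, and so $T\ge\Pi$.
\end{IEEEproof}

This condition relaxes the second level of the separability hierarchy of \cite{DPS}, which requires $\sw\omega=\omega$. A separable state $\sum_kp_ka_k\otimes e_k$ with pure $a_k$ satisfies it with $\omega=\sum_kp_ka_k\otimes a_k\otimes e_k$. Thus Corollary~\ref{cor:all} covers Hadamard channels, including generalized dephasing channels. An open set of complementary channels passes the test at all orders.

\begin{corollary}\label{cor:ball}
Suppose that the Choi operator $J$ of $\cN^c$ satisfies $(1-\varepsilon)P\le J\le(1+\varepsilon)P$ for a product operator $P=P_R\otimes P_E>0$, where $\varepsilon=(|A||E|)^{-1/2}<1$. Then \eqref{eq:exp} holds at every rate, and $I_\alpha(\cN^{\otimes n})=nI_\alpha(\cN)$ for all $\alpha>1$.
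\end{corollary}

\begin{IEEEproof}
Fix $\alpha>1$ and a maximizer $\rho_A$. Since $J>0$, we have $\theta>0$. Define $K$ as in the proof of Theorem~\ref{thm:main}, so that $\rho_A$ maximizes $\tr K(\cdot)^\beta$. The rank of $K(\rho')$ is $|E|$ times that of $\rho'$. If $\rho_A$ were singular, passing to $(1-t)\rho_A+t\pi$ would create an eigenvalue of order $t$ and increase $\tr K^\beta$ by at least $ct^\beta-O(t)$ for some $c>0$. Hence $\rho_A>0$.

By \eqref{eq:tiltvec}, $\theta^{s/2}\ket\psi\propto\zeta_B^{s/2}\ket\zeta=\zeta_{RE}^{s/2}\ket\zeta$. So $\zeta_{RE}\propto(LJL)^\beta$ with $L=\rho_R^{1/2}\otimes\theta^{s/2}$. By operator monotonicity, $(LJL)^\beta$ lies between $(1\pm\varepsilon)(LPL)^\beta$, and $(LPL)^\beta$ is a product operator. Up to local filtering, $\zeta_{RE}$ is therefore $I+X$ with $\|X\|_2\le1$. Such operators are separable \cite{GB}, so $\zeta_{RB}$ is certified.
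\end{IEEEproof}

\section{Two-Way Capacities beyond Hadamard Channels}\label{sec:apps}

In this section the reference $R$ plays the role of $A$ in Theorem~\ref{thm:env}.

\subsection{A Sharp Threshold}

For $d\ge3$ and $a\in[-1,1]$, let $G_a=I-a\sw$ on $\mathbb C^d\otimes\mathbb C^d$, and define
\begin{equation}
\cN_a(X)=\frac{G_a^{1/2}(X\otimes I)G_a^{1/2}}{d-a},\qquad\cN_a^c(X)=\frac{\tr X\cdot I-aX^\top}{d-a}.
\end{equation}
At $a=-1$ this is the universal $1\to2$ cloner. For the input $\pi$, the state $\psi_{RE}$ is the Werner state $J_a=G_a/(d(d-a))$. It is separable exactly when $a\le1/d$ \cite{Werner}. We write $H_\beta$ for the R\'enyi entropy.

\begin{proposition}\label{prop:werner}
For $a\le1/2$, the channel $\cN_a$ satisfies \eqref{eq:collapse} with the value $H(J_a)-\log d$. It satisfies \eqref{eq:exp} at every rate, with $I_\alpha(\cN_a)=H_\beta(J_a)-\log d$. For $a>1/2$, we have $R^\infty(\cN_a)>Q(\cN_a)$.
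\end{proposition}

\begin{IEEEproof}
We first show that $J_a$ has an extension as in Theorem~\ref{thm:env} exactly when $a\le1/2$. Let $\sw$, $S$ and $S'$ swap $RR'$, $RE$ and $R'E$, respectively. After twirling, we may assume that
\[
\omega=uI+y\sw+x(S+S')+z(SS'+S'S)
\]
with real coefficients. The three irreducible representations of the permutation group give the eigenvalues
\begin{equation}\label{eq:eigs}
u+y+2x+2z,\qquad u-y-2x+2z,\qquad u-z\pm(y-x).
\end{equation}
Moreover,
\begin{align}
\tr_{R'}\omega&=(du+x+y)I+(dx+2z)S,\label{eq:marg}\\
(\sw\omega)^{\Gamma_{R'}}&=u\Omega+x(S\Omega+\Omega S)+zS\Omega S+yI+zS,\label{eq:rp}
\end{align}
where $\Omega$ acts on $RR'$.

Take $u=4d+7$, $x=-2d-5$ and $y=z=d+1$. The eigenvalues are $3d$, $9d+18$, $6d+12$ and $0$. The marginal is $(2d-1)(d+2)(2I-S)\propto J_{1/2}$. With $P=(I+S)/2$, the operator \eqref{eq:rp} equals
\[
(d+2)(2I-S)\Omega(2I-S)+2(d+1)P-4P\Omega P .
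\]
This is positive because $\|P\Omega P\|_\infty=(d+1)/2$. Mixing with an extension of the separable state $J_{-1}$ covers all $a\le1/2$.

Conversely, let $\omega$ be any such extension. From \eqref{eq:eigs} we get $u+x-y-z\ge0$. Evaluating \eqref{eq:rp} on $(\ket{12}-\ket{21})_{RE}\ket3_{R'}$ gives $y-z\ge0$. Let $\ket b=\sum_i\ket{ii}_{RR'}\ket1_E$. Evaluating \eqref{eq:rp} on $((d-2)I+(2d-1)S)\ket b/(d^2-1)$ gives
\[
u+4x+4z+\frac{(5d-4)y+(4d-5)z}{d^2-1}\ge0 .
\]
Add these three inequalities with the weights $\frac{2d-1}3$, $\frac{(2d-1)(d-2)}{3(d-1)}$ and $\frac{d+1}3$. The result is $(du+x+y)+2(dx+2z)\ge0$. By \eqref{eq:marg}, this says $a\le1/2$.

Now consider the input $\pi$ at order $\alpha>1$. The choice $\sigma\propto\psi_B^\beta$ gives $\theta=\pi$ by covariance, and $\zeta_B=\sigma$ because $1-s\beta=\beta$. It is therefore the minimizer, and $I_\alpha(\psi_{RB})=H_\beta(J_a)-\log d$. Also $\zeta_{RE}\propto J_a^\beta\propto J_{a'}$ for some $a'$ between $0$ and $a$. By Schur's lemma, $\pi$ is stationary at every order. For $a\le1/2$, Theorem~\ref{thm:main}(b) thus applies for all $\alpha\ge1$.

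Finally, every $J_a$ has a symmetric extension on $E$, obtained by mixing the symmetric and antisymmetric states of three systems. So $\cN_a$ is degradable \cite{ML}. Then $Q=I_{\rm c}$ \cite{DS}, and $\pi$ is a maximizer by concavity and covariance. For $a>1/2$, Theorem~\ref{thm:main}(a) gives $R^\infty>Q$.
\end{IEEEproof}

Regularization is essential here. For $-1<a\le1/2$ and $a\ne0$, the support of the pinched output state contains the support of the output state for $a=1$, which is not certified. Proposition~\ref{prop:single} then gives $R(\cN_a)>R^\infty(\cN_a)$.

\subsection{A Non-Degradable Channel}

Let $A=\mathbb C^2\oplus\mathbb C^{24}$ and $E=\mathbb C^2$, and let $P$ project onto the first summand of $A$, which we identify with $E$. Define $\cN$ by its complement
\begin{equation}
\cN^c(X)=\tfrac34PXP+\big(\tr X-\tfrac34\tr PX\big)\pi_E .
\end{equation}
Let $\eta=4-\frac{13}{16}\log13$ be the entropy of $(13,1,1,1)/16$. Since $13^{13}>2^{48}$, we have $\eta<1$.

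\begin{proposition}\label{prop:nondeg}
This channel satisfies \eqref{eq:collapse} with the value $\log(24+2^{\eta-1})$. Its complement has positive quantum capacity, so it is not degradable. Its unassisted private capacity is strictly larger than $Q_\leftrightarrow(\cN)$.
\end{proposition}

\begin{IEEEproof}
Put $f_0=P/2$ and $f_4=(I-P)/24$. For the input $\rho_w=wf_0+(1-w)f_4$,
\[
\psi_{RE}=\tfrac{3w}4\Phi+\tfrac w4f_0\otimes\pi+(1-w)f_4\otimes\pi ,
\]
where $\Phi$ is a two-qubit state. The coherent information is $h_2(w)+w\eta+(1-w)\log48-1$, where $h_2$ is the binary entropy. Its derivative vanishes at $w=2^\eta/(48+2^\eta)<1/25$, where it takes the stated value. Covariance under $\mathrm U(2)\times\mathrm U(24)$ makes the gradient a scalar on each summand of $A$, and the vanishing derivative makes the two scalars equal. So this input is $1$-stationary.

Let $P_{\rm sym}$ project onto the symmetric subspace of the qubits in $R$ and $R'$. The state
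\[
\omega=\tfrac w{12}P_{\rm sym}\otimes\pi_E+\tfrac{3w}4\big(\Phi_{RE}\otimes(f_4)_{R'}+(f_4)_R\otimes\Phi_{R'E}\big)+\big(1-\tfrac{7w}4\big)f_4\otimes f_4\otimes\pi_E
\]
is a swap-invariant extension of $\psi_{RE}$. Let $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put $f_i=\sigma_i^\top/2$ for $i=1,2,3$. In the expansion \eqref{eq:gram} of $2\omega$, the nonzero blocks are
\[
G_{00}=\tfrac w4I,\qquad G_{11}=G_{22}=G_{33}=\tfrac w{12}I,\qquad G_{44}=\big(1-\tfrac{7w}4\big)I,\qquad G_{i4}=G_{4i}=\tfrac{3w}4\sigma_i\quad(0\le i\le3).
\]
The Schur complement in the last block is $(1-\frac{97}4w)I>0$. So $\omega$ is reflection positive, and Theorem~\ref{thm:main}(b) applies.

On the input $f_0$, the complement has coherent information $1-\eta>0$, and $\cN$ has coherent information $\eta-1$. Decompose $\rho_w$ into $f_0$ and pure states. The private information of an ensemble is the coherent information of its average minus the average coherent information of its members. Here it equals $I_{\rm c}(\cN)+w(1-\eta)$, and it is an achievable private rate \cite{D05}.
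\end{IEEEproof}

Consequently, no converse that also bounds the private capacity can give the value of $Q_\leftrightarrow$ for this channel.

\subsection{Random Channels}

\begin{proposition}\label{prop:random}
There are universal constants $C,c>0$ with the following property. Let $d\ge2$ and $D\ge d^2$, and let $V:A\to BE$ be a Haar random isometry with $|A|=|E|=d$ and $|B|=D$. With probability at least $1-Cd/\sqrt D$, every output state is certified, so that \eqref{eq:collapse} holds. If $D\le cd^3$, the probability that $\cN$ is a Hadamard channel tends to zero as $d\to\infty$.
\end{proposition}

For Hermitian $X_{AE}$, write $X'=X_{A'E}$ and define
\begin{equation}
q(X)=\min\big\{\|K\|_\infty^{1/2}:\ K=K^\dagger=\sw K\sw,\ \ K-X'X\text{ is reflection positive}\big\}.
\end{equation}
The map $X\mapsto(\sw X'X)^{\Gamma_{A'}}=X\Omega X$ is operator convex and homogeneous of degree two. Hence $q$ is a seminorm; it is finite by \eqref{eq:qbound} below. Also $q(I)\le1$.

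\begin{lemma}\label{lem:small}
If $\|X\|_\infty\le1/10$ and $q(X)\le1/4$, then for every state $\gamma_A$ the normalization of $\gamma^{1/2}(I+X)\gamma^{1/2}$ has an extension as in Theorem~\ref{thm:env}.
\end{lemma}

\begin{IEEEproof}
Let $K$ attain $q(X)$. Put $\cL(f)=f-\tr(\gamma f)I$, and define
\[
X_0=\cL(X),\qquad K_0=(\cL\otimes\cL)(K),\qquad g_E=I+\tr_A[\gamma X],\qquad\omega_0=g+X_0+X_0'+2K_0 .
\]
Then $g\ge\frac9{10}I$, $\|X_0\|_\infty\le\frac15$ and $\|K_0\|_\infty\le\frac14$, so $\omega_0\ge0$. This operator is swap invariant, and $\tr_{A'}[\gamma_{A'}\omega_0]=I+X$. Moreover,
\[
\omega_0=(g+X_0')g^{-1}(g+X_0)+X_0'(2I-g^{-1})X_0+2(K_0-X_0'X_0),
\]
and each of the three terms is reflection positive. Conjugating by $\gamma^{1/2}\otimes\gamma^{1/2}$ and normalizing gives the extension.
\end{IEEEproof}

The following estimate is proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
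There is a universal $C$ such that $\mathbb E\,q(X)\le C\,\mathbb E\|X\|_\infty$ for every random Hermitian $X$ on $\mathbb C^d\otimes\mathbb C^d$ whose law is invariant under conjugation by $\mathrm U(d^2)$.
\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:random}]
Write $V=G(G^\dagger G)^{-1/2}$, where $G$ has independent standard complex Gaussian entries. Every input then gives $\psi_{RE}=L_RWL_R^\dagger$ for some $L$, where $W$ is one fixed $d^2\times d^2$ Wishart matrix with $D$ degrees of freedom. The matrix $X=W/D-I$ is unitarily invariant, and the standard bound on Gaussian singular values gives $\mathbb E\|X\|_\infty=O(d/\sqrt D)$. By Lemma~\ref{lem:random} and Markov's inequality, $X$ satisfies the hypothesis of Lemma~\ref{lem:small} except with probability $O(d/\sqrt D)$. By the polar decomposition, $L$ is a unitary times a multiple of some $\gamma^{1/2}$. So every output state is certified, and Corollary~\ref{cor:all} applies.

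The channel is Hadamard exactly when $W/\tr W$ is separable. For $D\le cd^3$, this has probability tending to zero \cite{ASY}.
\end{IEEEproof}

\section{Conclusion}

One semidefinite test on one copy decides whether the regularized Rains bound of a state equals its coherent information, at each R\'enyi order $\alpha\ge1$. It does the same for channels with an optimal input of full rank. Passing the test at order one gives the two-way capacity and its strong converse, and passing at all orders gives the exact exponent.

Several questions remain. Failure of the test shows that the Rains bound exceeds the coherent information, but it does not provide a better LOCC protocol. We do not know whether one always exists. Nor do we characterize the channels with $Q=R^\infty$ when all maximizers of the coherent information are singular, or when $Q>I_{\rm c}$. The strong converse at $Q_\leftrightarrow$ for general channels is not settled by our results. Finally, the threshold $a=1/2$ in Proposition~\ref{prop:werner} is also the point at which Werner states become distillable from a single copy \cite{DSSTT}. We have no explanation for this coincidence.

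\appendices

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}

Assume $\rho_B=\sum_\lambda\lambda P_\lambda>0$. Let $\Pi'$ project onto $\supp\cP(\rho)$, which is spanned by the ranges of the operators $P_\lambda\rho$. It commutes with $\rho_B$, and its range contains $\supp\rho$.

If $\cP(\rho)$ is certified, then \eqref{eq:taum} with $m=1$ and $\sigma=\rho_B$ gives $\tau_1\in\RS$ with $\tau_1\ge\rho_B\Pi'$. Hence $R_1(\rho)\le D(\rho\|\rho_B\Pi')=I_1(\rho)$.

Conversely, suppose that $\tau\in\RS$ satisfies $D(\rho\|\tau)=I_1(\rho)$. Put $\nu=\tr_A|\tau^\Gamma|$. Then $\tr\nu\le1$, and $\tau\le I\otimes\nu$ by Lemma~\ref{lem:cert}(i). So $I_1(\rho)\ge I_1(\rho)+D(\rho_B\|\nu)$, which forces $\nu=\rho_B$. It follows that
\[
0=\tr\rho(\ln\rho_B-\ln\tau)=\int_0^\infty\tr\Big[\rho\big((\tau+u)^{-1}-(\rho_B+u)^{-1}\big)\Big]du .
\]
The difference of resolvents is positive, so it annihilates $\rho$ for all $u>0$. Comparing poles gives $\tau P_\lambda\rho=\lambda P_\lambda\rho$. Thus $\tau\Pi'=\rho_B\Pi'$, and so $\tau\ge\rho_B\Pi'$. The operators $T=\rho_B^{-1/2}\tau\rho_B^{-1/2}$ and $Y=\rho_B^{-1/2}|\tau^\Gamma|\rho_B^{-1/2}$ certify $\cP(\rho)$.

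For channels, necessity is immediate. For sufficiency, let $f(\rho_A)\le g(\rho_A)$ be the values of $I_1$ and $R_1$ on the output state. The function $g$ is concave, by the flag argument of \cite{TWW}. Indeed, purify $\sum_xp_x\rho_x$ by $\sum_x\sqrt{p_x}\ket x\ket{\phi_x}$ and dephase $x$. A dephased element of $\RS$ has the form $\bigoplus_xr_x\tau_x$, with $\tau_x\in\RS$ and $\sum_xr_x\le1$. The relative entropy is then at least $D(p\|r)+\sum_xp_xg(\rho_x)$, and $D(p\|r)\ge0$.

Let $\rho_A>0$ maximize $f$, with $g(\rho_A)=f(\rho_A)$. Suppose that $g(\rho')=g(\rho_A)+\delta$ for some $\rho'$ and $\delta>0$. For small $t>0$, concavity gives $g(\rho_A-t(\rho'-\rho_A))\le f(\rho_A)-t\delta$. At the same point $f$ equals $f(\rho_A)+o(t)$, which contradicts $f\le g$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Below, $C$ denotes universal constants, and we may assume $d\ge2$. Define the bilinear map $\Theta(X,\tilde X)=(\sw X_{AE}\tilde X_{A'E})^{\Gamma_{A'}}$. Its entries are
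\begin{equation}\label{eq:theta}
\Theta(X,\tilde X)_{aa'e,\,bb'f}=\sum_{g=1}^dX_{b'e,\,bg}\,\tilde X_{ag,\,a'f}.
\end{equation}
For Hermitian $X$, the operator $\Theta(X,X)$ is Hermitian. The choice $K=X'X+XX'+\|\Theta(X,X)\|_\infty\sw$ shows that
\begin{equation}\label{eq:qbound}
q(X)^2\le2\|X\|_\infty^2+\|\Theta(X,X)\|_\infty .
\end{equation}

\emph{Gaussian matrices.} Let $H$ and $\tilde H$ be independent GUE matrices of size $d^2$, with entries of variance $d^{-2}$. Then $\mathbb E\|H\|_\infty^2\le C$, and $\mathbb E\,\Theta(H,H)=I/d$ by \eqref{eq:theta}. The centered operator $\Theta(H,H)-I/d$ is the conditional expectation of $\Theta(H+\tilde H,H-\tilde H)$ given $H$, and the matrices $H\pm\tilde H$ are independent. Adding independent anti-Hermitian Gaussian parts to the two arguments can only increase the expected norm, by Jensen's inequality. Hence
\[
\mathbb E\|\Theta(H,H)\|_\infty\le\frac1d+\frac4{d^2}\,\mathbb E\|\Theta(G,\tilde G)\|_\infty ,
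\]
where $G$ and $\tilde G$ have independent standard complex Gaussian entries.

By \eqref{eq:theta}, up to reordering rows and columns, $\Theta:=\Theta(G,\tilde G)=\sum_{g=1}^dM_g\otimes N_g$. Here the $M_g$ and $N_g$ are independent Gaussian matrices of sizes $d\times d^2$ and $d^2\times d$. Let $\#$ count the cycles of a permutation of $p$ points, and let $\gamma$ be the full cycle. Wick's formula gives
\[
\mathbb E\tr(\Theta\Theta^\dagger)^p=\sum_{\pi,\pi'\in S_p}d^{\,2\#\pi+\#(\gamma\pi)}\;d^{\,\#\pi'+2\#(\gamma\pi')}\;d^{\,\#(\pi^{-1}\pi')} .
\]
The triangle inequality for the length $p-\#$ gives $\#\pi+\#(\pi^{-1}\pi')+\#(\gamma\pi')\le2p+1$. Therefore
\[
\mathbb E\tr(\Theta\Theta^\dagger)^p\le d^{2p+1}\Big(\sum_\pi d^{\,\#\pi+\#(\gamma\pi)}\Big)^2=d^{2p+1}\big(\mathbb E\tr(G_0G_0^\dagger)^p\big)^2,
\]
where $G_0$ is a $d\times d$ standard complex Gaussian matrix. For $p=d$, Gaussian concentration gives $\mathbb E\|G_0\|_\infty^{2p}\le(Cd)^p$. Taking the $2p$-th root yields $\mathbb E\|\Theta\|_\infty\le Cd^2$. With \eqref{eq:qbound}, we conclude that $\mathbb E\,q(H)\le C$.

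\emph{General spectra.} We use a majorization comparison in the manner of \cite{ASY}. Put $N=d^2$ and $k=\lfloor N/2\rfloor$. For $x\in\mathbb R^N$, let $\bar q(x)=\mathbb E\,q(U\operatorname{diag}(x)U^\dagger)$ with $U$ Haar distributed. This is a permutation-invariant seminorm with $\bar q(\mathbf 1)\le1$. It suffices to show that $\bar q(x)\le C$ whenever $\|x\|_\infty\le1$.

Let $a$ be the expected average of the $k$ largest eigenvalues of $H$, and $-b$ that of the others. Then $0\le b\le a$, because $\mathbb E\tr H=0$. By the semicircle law, $a$ is bounded below by a positive universal constant. Averaging over permutations within the two groups, and then over $H$, gives
\[
\bar q\big((a+b)\mathbf 1_k-b\mathbf 1\big)\le\mathbb E\,q(H)\le C,
\]
where $\mathbf 1_k$ is the indicator of any $k$ coordinates. Hence $\bar q(\mathbf 1_k)\le C$. By convexity, $\bar q(y)\le C$ for every $y\in[0,1]^N$ with coordinate sum $k$. If $\|x\|_\infty\le1$ and $\bar x$ is the mean of its coordinates, then $y=\frac kN\mathbf 1+\frac16(x-\bar x\mathbf 1)$ is such a vector. This gives $\bar q(x)\le6C+4$. \hfill$\blacksquare$

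\end{document}
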